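# Smoothed Dynamic Programming and Entropy via a Cubic Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic program can be made differentiable by regularizing each maximum in its recursion. Mensch and Blondel proved that the resulting operator is convex and close to the original one. They also proved that, among separable regularizers, only negative entropy makes it agree with the regularized maximum over all paths. Their proof of this last claim quotes the solution of a functional equation from information theory. We give a short, self-contained proof of their theorem, in which that step is replaced by the identity $(a+b)^3=(a^3+b^3)+3ab(a+b)$. The identity shows that the uniform distance $\delta$ from an associative smoothed max to a suitable log-sum-exp satisfies $3\delta\le 2\delta$. The argument uses no derivatives, no Cauchy equation and no approximation by rationals. It applies to all symmetric regularizers, separable or not.

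## 1 Introduction

The best path score in a weighted acyclic graph is a piecewise linear function of the weights. To train a model through this score, one can smooth the maximum with a convex regularizer $\Omega$. Smoothing *locally*, at each node, preserves the dynamic programming (DP) recursion. Smoothing *globally* leads to a problem over all paths, which may be exponentially many. The main theorem of Mensch and Blondel (2018, Proposition 2) says that local smoothing is convex and has bounded error, and that for separable $\Omega$ the two smoothings agree if and only if $\Omega$ is a multiple of negative entropy.

The difficulty lies in the "only if", which amounts to classifying the associative smoothed max operators. Mensch and Blondel turn associativity into a functional equation for the regularizer, and take its solution from Horibe (1988). In work on deformed semirings, Connes and Consani (2009), Connes (2010) and Marcolli and Thorngren (2014) reach entropy through its grouping property on distributions of every size. Bohnenblust (1940) classifies such operations directly, by determining all $n$-fold sums of one element and then extending from rational arguments. More recently, Vivier-Ardisson et al. (2026) used the uniqueness of entropy to study smoothed knapsack operators, and Pitis (2026) derived log-sum-exp from choice axioms using Cauchy's equation and a maximum principle. We show that a single estimate suffices. Our contributions are as follows.

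1) We classify associative smoothed max operators by expanding a cube and applying the triangle inequality (§2).

2) We deduce the whole theorem of Mensch and Blondel, with separability weakened to symmetry (§3). The only outside result in its proof is that a closed convex function is determined by its conjugate.

3) We give the test graphs that force entropy, and an example showing that the original error bound needs a sign condition which was left implicit (§4).

**Notation.** Vectors and matrices are in bold, and $[N]\triangleq\{1,\dots,N\}$. The probability simplex in $\mathbb R^D$ is $\triangle^D$. The Shannon entropy is $H(\boldsymbol q)\triangleq-\sum_i q_i\log q_i$, with $0\log0=0$. We set
$$\operatorname{lse}_\gamma(\boldsymbol x)\triangleq\gamma\log\sum_i e^{x_i/\gamma}\quad(\gamma>0),\qquad \operatorname{lse}_0(\boldsymbol x)\triangleq\max(\boldsymbol x).$$

## 2 Smoothed max operators and associativity

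This section contains everything we need that does not involve graphs. A *regularizer* is a family of convex, lower semicontinuous functions $\Omega\colon\triangle^D\to\mathbb R$, one for each $D\ge1$. Each is bounded above by its largest value at a vertex, and bounded below by compactness. We call $\Omega$ *symmetric* if it is invariant under permutations of coordinates. We call it *separable* if $\Omega(\boldsymbol q)=\sum_i\omega(q_i)$ for one function $\omega\colon[0,1]\to\mathbb R$. Separable regularizers are symmetric. The smoothed max is
$$\max\nolimits_\Omega(\boldsymbol x)\triangleq\max_{\boldsymbol q\in\triangle^D}\ \langle\boldsymbol q,\boldsymbol x\rangle-\Omega(\boldsymbol q).\tag{1}$$

**Lemma 1** (Standard facts about $\max_\Omega$).

1. *$\max_\Omega$ is non-decreasing, and $\max_\Omega(\boldsymbol x+t\boldsymbol 1)=\max_\Omega(\boldsymbol x)+t$. It is 1-Lipschitz for $\|\cdot\|_\infty$, and it is symmetric if $\Omega$ is.*
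2. *If $L\le\Omega\le U$ on $\triangle^D$, then $\max(\boldsymbol x)-U\le\max_\Omega(\boldsymbol x)\le\max(\boldsymbol x)-L$ on $\mathbb R^D$.*
3. *For $\gamma\ge0$, we have $\max_\Omega=\operatorname{lse}_\gamma$ on $\mathbb R^D$ if and only if $\Omega=-\gamma H$ on $\triangle^D$.*

We check these in §A.1. The next lemma is the heart of the paper.

**Lemma 2** (Associativity forces log-sum-exp). *Let $\oplus$ be a commutative and associative operation on $\mathbb R$. Suppose that, for some $K<\infty$ and all $x,y,t\in\mathbb R$,*
$$(x+t)\oplus(y+t)=(x\oplus y)+t\qquad\text{and}\qquad|(x\oplus y)-\max(x,y)|\le K.$$
*Then there is $\gamma\ge0$ such that $x\oplus y=\operatorname{lse}_\gamma(x,y)$ for all $x,y$.*

The proof is in §A.2. We view $\oplus$ as an addition and $+$ as a multiplication. The role of the number three is then played by $c\triangleq0\oplus0\oplus0$, and the expansion of a cube reads
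$$3\,(x\oplus y)=\big(3x\oplus3y\big)\ \oplus\ \big(c+x+y+(x\oplus y)\big),\tag{2}$$
where $3x$ means $x+x+x$. A uniform error $\delta$ in the operation is tripled on the left. On the right it is at most doubled, because $\oplus$ is nested only two deep.

For monotone operations with $-\infty$ as neutral element, the statement of Lemma 2 is Bohnenblust's theorem in logarithmic coordinates (see Gardner et al., 2013, Proposition 3.1). Two earlier ideas are close to our proof. Peres (1992) identifies entropy as the fixed point of a recursion obtained from two coin flips, and Pae (2018) develops a family of such recursions. Identity (2) is an analogue with three flips, written for the conjugate function. The other idea is to amplify a discrepancy by taking powers, which Aubrun and Nechita (2011) use to characterize $\ell_p$ norms. What we believe to be new is the use of the cube to obtain a strict contraction, which settles the lemma in one step. The same estimate applied to the square gives only $2\delta\le2\delta$.

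## 3 Smoothed DP operators

We now recall the setting of Mensch and Blondel and state their theorem.

### 3.1 Local and global smoothing on a DAG

Let $G$ be a directed acyclic graph (DAG) on the topologically ordered nodes $[N]$, with $N\ge2$. Its only source is $1$ and its only sink is $N$. Node $i$ has parent set $\mathcal P_i$, and the edge $j\to i$ has weight $\theta_{i,j}\in\mathbb R$. We identify a path with its edge indicator $\boldsymbol Y$, so that its score is $\langle\boldsymbol Y,\boldsymbol\theta\rangle$, and we write $|\boldsymbol Y|$ for its number of edges. With $\mathcal Y$ the set of paths from $1$ to $N$, the best score and its global smoothing are
$$\mathrm{LP}(\boldsymbol\theta)\triangleq\max_{\boldsymbol Y\in\mathcal Y}\langle\boldsymbol Y,\boldsymbol\theta\rangle,\qquad \mathrm{LP}_\Omega(\boldsymbol\theta)\triangleq\max\nolimits_\Omega\big((\langle\boldsymbol Y,\boldsymbol\theta\rangle)_{\boldsymbol Y\in\mathcal Y}\big).$$
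The local smoothing is $\mathrm{DP}_\Omega(\boldsymbol\theta)\triangleq v_N$, where
$$v_1\triangleq0,\qquad v_i\triangleq\max\nolimits_\Omega\big((\theta_{i,j}+v_j)_{j\in\mathcal P_i}\big)\quad(2\le i\le N).\tag{3}$$

### 3.2 The smoothed value

**Proposition 1** (Main theorem). *Let $\Omega$ be a regularizer.*

1. *$\mathrm{DP}_\Omega$ is a convex function of $\boldsymbol\theta$.*
2. *If $L\le\Omega\le U$ on the simplices used in (3), then*
$$\min_{\boldsymbol Y\in\mathcal Y}\big(|\boldsymbol Y|\,L\big)\ \le\ \mathrm{LP}(\boldsymbol\theta)-\mathrm{DP}_\Omega(\boldsymbol\theta)\ \le\ \max_{\boldsymbol Y\in\mathcal Y}\big(|\boldsymbol Y|\,U\big).$$
*In particular, the difference is at least $(N-1)L$ if $L\le0$, and at most $(N-1)U$ if $U\ge0$.*
3. *Let $\Omega$ be symmetric, for instance separable. Then $\mathrm{DP}_\Omega(\boldsymbol\theta)=\mathrm{LP}_\Omega(\boldsymbol\theta)$ for all $G$ and $\boldsymbol\theta$ **if and only if** $\Omega=-\gamma H$ for some $\gamma\ge0$.*

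The proof is in §A.3. The first two claims and the "if" direction are routine inductions, as they are in the original paper. For the "only if" direction, two simple types of graph show that $\max_\Omega$ is an iterated associative operation, and Lemma 2 identifies that operation.

Symmetry is the natural hypothesis in the third claim, since it makes $\mathrm{LP}_\Omega$ independent of the order in which paths are listed. That separability can be dropped is also implicit in the work of Bohnenblust and of Marcolli and Thorngren.

**Conventions.** Mensch and Blondel also write (3) with its arguments padded by $-\infty$ to length $N$, which restricts $\Omega$ to a face of $\triangle^N$ at each node. Their statement is covered under this reading too. Our proofs of claims 1 and 2 allow a different regularizer at each node, so bounds for $\Omega$ on $\triangle^N$ can serve as $L$ and $U$. In claim 3 with separable $\Omega$, agreement on a single edge of weight zero then reads $-\omega(1)-\omega(0)=-\omega(1)$. Hence $\omega(0)=0$, and padding has no effect.

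### 3.3 The smoothed solution

For completeness, we also recover their description of the gradient (Mensch and Blondel, 2018, Proposition 3). Let $\Omega$ be strictly convex, and let $(q_{i,j})_{j\in\mathcal P_i}$ be the unique maximizer in (1) at node $i$. Consider the random walk that steps from $i$ to its parent $j$ with probability $q_{i,j}$ and stops at node $1$.

**Proposition 2** (The gradient is a mean path). *If $\boldsymbol Y$ is the path traced by the walk started at $N$, then $\nabla\mathrm{DP}_\Omega(\boldsymbol\theta)=\mathbb E[\boldsymbol Y]\in\operatorname{conv}(\mathcal Y)$.*

The proof, in §A.4, is their chain rule argument run in the forward direction.

## 4 Examples of test graphs

We evaluate the operators on three types of graph. The first two are used to prove Proposition 1.

### 4.1 Chains and fans

Let $\Omega$ be symmetric, and write $x\oplus y\triangleq\max_\Omega(x,y)$. On a single argument, $\max_\Omega(x)=x-\Omega(1)$.

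**The chain.** On the graph $1\to2\to3$ with zero weights,
$$\mathrm{DP}_\Omega=-2\,\Omega(1),\qquad\mathrm{LP}_\Omega=-\Omega(1).\tag{4}$$

**The fans.** The fan $F_D$ has nodes $[D+1]$. It has an edge $1\to i+1$ of weight $x_i$ for each $i\in[D]$, and an edge $i\to i+1$ of weight $0$ for $2\le i\le D$. A path is determined by its first edge, so the path scores are $x_1,\dots,x_D$. When $\Omega(1)=0$, recursion (3) gives $v_2=x_1$ and $v_{i+1}=v_i\oplus x_i$ for $i\ge2$. Therefore
$$\mathrm{DP}_\Omega=(\cdots(x_1\oplus x_2)\oplus\cdots)\oplus x_D,\qquad\mathrm{LP}_\Omega=\max\nolimits_\Omega(x_1,\dots,x_D).\tag{5}$$

The original proof detects a non-entropic separable regularizer with only three paths. Our proof keeps this feature, as we show in §A.5.

**Corollary 1** (Two graphs suffice). *If $\Omega$ is separable and $\mathrm{DP}_\Omega=\mathrm{LP}_\Omega$ on the chain and on $F_3$, for all weights, then $\Omega=-\gamma H$ for some $\gamma\ge0$.*

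### 4.2 The diamond

Mensch and Blondel state the bounds $(N-1)L$ and $(N-1)U$ without mentioning signs. One can always choose $L\le0\le U$, but this condition cannot be omitted. Take the graph made of the paths $1\to2\to4$ and $1\to3\to4$, with zero weights. Let $\Omega(\boldsymbol q)=\frac12\|\boldsymbol q\|_2^2+b$, so that $L=b$ and $U=b+\frac12$ are valid bounds. Then
$$\mathrm{LP}-\mathrm{DP}_\Omega=\big(\tfrac12+b\big)+\big(\tfrac14+b\big)=\tfrac34+2b.$$
This is less than $3L$ when $b=1$, and greater than $3U$ when $b=-1$. The path-length bounds in Proposition 1 hold for all signs.

## 5 Conclusion

We gave an elementary proof that negative entropy is the only symmetric regularizer for which local and global smoothing of a dynamic program agree. Agreement makes the smoothed max associative, and associativity yields the cubic identity. A bounded deviation from log-sum-exp is incompatible with that identity unless it is zero. No characterization theorem for entropy is needed.

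# Appendix

## A Proofs

The main theorem is proved in §A.1–A.3. The last two subsections treat its complements.

### A.1 Proof of Lemma 1 (standard facts)

**Property 1.** For each $\boldsymbol q\in\triangle^D$, the quantity $\langle\boldsymbol q,\boldsymbol x\rangle$ is non-decreasing in $\boldsymbol x$ and increases by $t$ when $t\boldsymbol 1$ is added to $\boldsymbol x$. Both facts pass to the maximum in (1). Applying them to $\boldsymbol x\le\boldsymbol x'+\|\boldsymbol x-\boldsymbol x'\|_\infty\boldsymbol 1$ gives the Lipschitz bound. Symmetry follows by permuting $\boldsymbol q$.

**Property 2.** Replace $\Omega$ in (1) by the constants $U$ and $L$.

**Property 3.** For $\gamma>0$, Jensen's inequality gives
$$\langle\boldsymbol q,\boldsymbol x\rangle+\gamma H(\boldsymbol q)=\gamma\sum_{i:\,q_i>0}q_i\log\frac{e^{x_i/\gamma}}{q_i}\le\operatorname{lse}_\gamma(\boldsymbol x),$$
with equality when $q_i\propto e^{x_i/\gamma}$. Thus $\max_{-\gamma H}=\operatorname{lse}_\gamma$, which is also clear for $\gamma=0$.

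For the converse, $\max_\Omega$ is the convex conjugate of $\Omega$ extended by $+\infty$ outside $\triangle^D$. Two proper, convex, lower semicontinuous functions on $\mathbb R^D$ with the same conjugate are equal (Rockafellar, 1970, Theorem 12.2). ∎

### A.2 Proof of Lemma 2 (associativity forces log-sum-exp)

**Choice of $\gamma$.** Let $c\triangleq0\oplus0\oplus0$, so that $w\oplus w\oplus w=c+w$ for every $w$. The $\oplus$-sum of $3^k$ zeros is therefore $kc$. For every $k\ge1$ this sum has the form $z\oplus0$, so it is at least $-K$. Hence $c\ge0$.

Put $\gamma\triangleq c/\log3$ and $x\boxplus y\triangleq\operatorname{lse}_\gamma(x,y)$. The operation $\boxplus$ satisfies the hypotheses of the lemma, with constant $\gamma\log2$, and $0\boxplus0\boxplus0=c$. Both operations are at bounded distance from $\max$, so
$$\delta\triangleq\sup_{x,y\in\mathbb R}\big|(x\oplus y)-(x\boxplus y)\big|<\infty.$$

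**The cube.** Distribute $+$ over $\oplus$ in $(x\oplus y)+(x\oplus y)+(x\oplus y)$. The result is a $\oplus$-sum of eight terms: $3x$, $3y$, and three copies each of $2x+y$ and $x+2y$. The last six combine into three copies of
$$(2x+y)\oplus(x+2y)=x+y+(x\oplus y).$$
This proves (2), that is,
$$3(x\oplus y)=A\oplus B,\qquad A\triangleq3x\oplus3y,\qquad B\triangleq c+x+y+(x\oplus y).$$
In the same way $3(x\boxplus y)=A'\boxplus B'$, where $A'$ and $B'$ are defined using $\boxplus$ and the same $c$.

**The estimate.** We have $|A-A'|\le\delta$ and $|B-B'|\le\delta$. By Lemma 1, $\boxplus$ is 1-Lipschitz for $\|\cdot\|_\infty$. Hence
$$3\,\big|(x\oplus y)-(x\boxplus y)\big|\ \le\ \big|(A\oplus B)-(A\boxplus B)\big|+\big|(A\boxplus B)-(A'\boxplus B')\big|\ \le\ 2\delta.$$
Taking the supremum over $x,y$ gives $3\delta\le2\delta$, so $\delta=0$. ∎

### A.3 Proof of Proposition 1 (main theorem)

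**Convexity.** By (1) and (3), $v_i$ is the maximum over $\boldsymbol q$ of the functions $\sum_{j\in\mathcal P_i}q_j(\theta_{i,j}+v_j)-\Omega(\boldsymbol q)$. Since $q_j\ge0$, these are convex in $\boldsymbol\theta$ whenever the earlier $v_j$ are. The claim follows by induction from $v_1=0$.

**Bounds.** For $t\in\mathbb R$, let $m_i^t$ be the maximum of $\langle\boldsymbol Y,\boldsymbol\theta\rangle-t|\boldsymbol Y|$ over paths from $1$ to $i$. Sorting these paths by their last edge gives the recursion of Bellman (1952):
$$m_1^t=0,\qquad m_i^t=\max_{j\in\mathcal P_i}\,(\theta_{i,j}+m_j^t)-t.\tag{6}$$
By property 2 of Lemma 1 and induction, $m_i^U\le v_i\le m_i^L$ for all $i$. At $i=N$ this yields
$$\mathrm{LP}(\boldsymbol\theta)-\max_{\boldsymbol Y\in\mathcal Y}\big(|\boldsymbol Y|U\big)\ \le\ m_N^U\ \le\ \mathrm{DP}_\Omega(\boldsymbol\theta)\ \le\ m_N^L\ \le\ \mathrm{LP}(\boldsymbol\theta)-\min_{\boldsymbol Y\in\mathcal Y}\big(|\boldsymbol Y|L\big).$$
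The bounds in terms of $N$ follow from $|\boldsymbol Y|\le N-1$.

**Entropy implies agreement.** Let $\Omega=-\gamma H$, so that $\max_\Omega=\operatorname{lse}_\gamma$. For $\gamma=0$, the claim is (6) with $t=0$. For $\gamma>0$, recursion (3) reads
$$e^{v_i/\gamma}=\sum_{j\in\mathcal P_i}e^{\theta_{i,j}/\gamma}\,e^{v_j/\gamma}.$$
By induction, $e^{v_i/\gamma}$ is the sum of $e^{\langle\boldsymbol Y,\boldsymbol\theta\rangle/\gamma}$ over all paths from $1$ to $i$. Taking $i=N$ gives $\mathrm{DP}_\Omega=\mathrm{LP}_\Omega$.

**Agreement implies entropy.** Let $x\oplus y\triangleq\max_\Omega(x,y)$. By Lemma 1, this operation is commutative, commutes with translations, and is at bounded distance from $\max$. Agreement in (4) gives $\Omega(1)=0$. Agreement in (5) then gives
$$\max\nolimits_\Omega(x_1,\dots,x_D)=(\cdots(x_1\oplus x_2)\oplus\cdots)\oplus x_D.\tag{7}$$
The left side is symmetric, so the case $D=3$ shows that
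$$(x\oplus y)\oplus z=(y\oplus z)\oplus x=x\oplus(y\oplus z).$$
By Lemma 2, $x\oplus y=\operatorname{lse}_\gamma(x,y)$ for some $\gamma\ge0$. By (7), $\max_\Omega=\operatorname{lse}_\gamma$ in every dimension. Property 3 of Lemma 1 gives $\Omega=-\gamma H$. ∎

### A.4 Proof of Proposition 2 (mean path)

The subgradients of $\max_\Omega$ are the maximizers in (1), and a finite convex function is differentiable wherever its subgradient is unique (Rockafellar, 1970, Theorems 23.5 and 25.1). We may therefore apply the chain rule to (3). With $\boldsymbol I_{i,j}$ the indicator of the edge $j\to i$,
$$\nabla v_1=\boldsymbol 0,\qquad\nabla v_i=\sum_{j\in\mathcal P_i}q_{i,j}\,(\boldsymbol I_{i,j}+\nabla v_j).$$
Conditioning on the first step shows that the mean path of the walk started at $i$ obeys the same recursion. The two therefore agree at every node, and in particular at $N$. ∎

### A.5 Proof of Corollary 1 (two graphs suffice)

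The last paragraph of §A.3 uses only the chain and $F_3$ to identify $\oplus$. It therefore gives $\Omega=-\gamma H$ on $\triangle^1$, $\triangle^2$ and $\triangle^3$. Set $h(t)\triangleq\omega(t)-\gamma t\log t$. Then $h(1)=0$, and for $a,b\ge0$ with $a+b\le1$,
$$h(a)+h(b)=-h(1-a-b)=h(a+b).$$
Merging coordinates one at a time gives $\Omega(\boldsymbol q)+\gamma H(\boldsymbol q)=\sum_ih(q_i)=h(1)=0$ on every simplex. ∎
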